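# A short proof of consistency in functional lagged regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hörmann, Kidziński and Kokoszka (2015) proved that the impulse response operators of a functional lagged regression are consistently estimated by spectral truncation at a data dependent level. We give a short, self-contained proof of their theorem, with the same assumptions, estimator and truncation rule. The argument never compares sample eigenfunctions with population eigenfunctions. An exact identity splits the error into two noise terms and a bias, and the bias is dominated by a ridge type bias. The proof also shows that two of the four constraints on the truncation level can be deleted, and that the assumption on spectral gaps is then unnecessary.

## 1. Introduction

The subject of this note is the consistency of spectral domain estimators in the lagged regression

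$$Y_\ell=\sum_{k\in\mathbb Z} b_k(X_{\ell-k})+\varepsilon_\ell. \tag{1.1}$$

The input $(X_\ell)$ and the output $(Y_\ell)$ are stationary series in Hilbert spaces $H$ and $H'$, and the operators $b_k:H\to H'$ are unknown. Recovering them requires inverting the spectral density operator of the input. In infinite dimensions the inverse is unbounded and must be regularized.

Hörmann, Kidziński and Kokoszka (2015), henceforth HKK, invert the estimated spectral density on the span of its first $K$ eigenfunctions. Their main result, Theorem 4.1, establishes consistency for a data dependent $K$. For the model without lags, Hörmann and Kidziński (2015) prove consistency of estimation when the eigenvalues are distinct, and consistency of prediction without this condition. Pham and Panaretos (2018) obtain rates in (1.1) for a different, Tikhonov regularized, estimator. Rubín and Panaretos (2020) study both regularizations for sparsely observed curves. We know of no simpler proof of the theorem of HKK than the original one.

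That proof compares the estimator, term by term, with a truncated population expansion. It must therefore align the phases of the eigenfunctions, bound their errors through spectral gaps, compare reciprocal eigenvalues, and sum these errors over a growing number of terms. Our aim is to remove all of these steps. We compare the estimator with the true frequency response composed with the *sample* projection, so that the difference is linear in the errors of the two spectral density estimators. For the remaining bias, it is enough to know that the quadratic form of the true spectral density is small on the discarded subspace.

The ingredients have precedents. Splitting off the bias with the sample projection is familiar in principal component regression, see Cardot et al. (2007) and Wahl (2018). Our bias bound adapts the device of Rudi et al. (2013), who control a sample projection without spectral gaps by inserting a power of the shifted covariance operator and its inverse. To bound sample covariances, we replace the case analysis of fourth moments in HKK by the coupling and martingale argument of Wu (2005), a relative of the Efron–Stein inequality. Our contribution is to combine these ideas into a short proof of the full theorem. No lemma of HKK is used, and we quote only textbook facts about compact operators, stationary sequences and martingales.

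Sections 2 and 3 recall the model and the estimator. The results are stated in Section 4 and proved in Section 5. The assumptions, Lemma 4.1 and Theorem 4.1 are numbered as in HKK.

## 2. Model and assumptions

The spaces $H$ and $H'$ are complex and separable, and $H$ is infinite dimensional, as Assumption 4.1 below requires. We write $\|\cdot\|_{\mathcal L}$ and $\|\cdot\|_{\mathcal S}$ for the operator and Hilbert–Schmidt norms. Both $\|A\|_{\mathcal L}\|A'\|_{\mathcal S}$ and $\|A\|_{\mathcal S}\|A'\|_{\mathcal L}$ are upper bounds for $\|AA'\|_{\mathcal S}$. The operator $x\otimes y=\langle\cdot,y\rangle x$ has norm $\|x\otimes y\|_{\mathcal S}=\|x\|\|y\|$. We set $\nu_r(Z)=(E\|Z\|^r)^{1/r}$, using $\|\cdot\|_{\mathcal S}$ when $Z$ is an operator, and

$$C_h^X=E[X_h\otimes X_0],\qquad C_h^{YX}=E[Y_h\otimes X_0].$$

**Assumption 2.1.** Relation (1.1) holds, where $(X_k)$ is strictly stationary and $(\varepsilon_k)$ is i.i.d. The two sequences are centered, square integrable and independent of each other. Moreover,

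$$\beta:=\sum_{k\in\mathbb Z}\|b_k\|_{\mathcal S}<\infty,\qquad \sum_{h\in\mathbb Z}\|C_h^X\|_{\mathcal S}<\infty.$$

For $\theta\in[-\pi,\pi]$, the spectral density, cross-spectral density and frequency response operators are

$$\mathcal F_\theta^X=\frac1{2\pi}\sum_{h}C_h^Xe^{-\mathrm ih\theta},\qquad \mathcal F_\theta^{YX}=\frac1{2\pi}\sum_{h}C_h^{YX}e^{-\mathrm ih\theta},\qquad B_\theta=\sum_h b_he^{-\mathrm ih\theta}.$$

By (1.1), $C_h^{YX}=\sum_k b_kC^X_{h-k}$ is a convolution of absolutely summable sequences. Hence all three series converge absolutely in $\|\cdot\|_{\mathcal S}$, their sums are continuous in $\theta$, and

$$\mathcal F_\theta^{YX}=B_\theta\mathcal F_\theta^X,\qquad \|B_\theta\|_{\mathcal S}\le\beta,\qquad b_h=\frac1{2\pi}\int_{-\pi}^{\pi}B_\theta e^{\mathrm ih\theta}d\theta. \tag{2.1}$$

**Assumption 2.2.** The operator $\mathcal F^X_\theta$ is injective for every $\theta$.

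The operator $\mathcal F_\theta^X$ is nonnegative, because $\langle\mathcal F_\theta^Xv,v\rangle$ is the spectral density of the scalar series $\langle X_t,v\rangle$. It thus has an orthonormal eigenbasis $(\varphi_m(\theta))$ with eigenvalues $\lambda_1(\theta)\ge\lambda_2(\theta)\ge\dots>0$. Since $m\lambda_m^2(\theta)\le\|\mathcal F^X_\theta\|_{\mathcal S}^2$,

$$\lambda_m(\theta)\le Mm^{-1/2},\qquad M:=\sup_\theta\|\mathcal F_\theta^X\|_{\mathcal S}\in(0,\infty). \tag{2.2}$$

The dependence condition is the $L^4$-$m$-approximability of Hörmann and Kokoszka (2010).

**Assumption 2.3.** We have $\nu_4(X_0)<\infty$ and $X_t=f(u_t,u_{t-1},\dots)$, with $f$ measurable and $(u_i)$ i.i.d. If $(u_i')$ is an independent copy of $(u_i)$ and

$$X_t^{(m)}=f(u_t,\dots,u_{t-m+1},u'_{t-m},u'_{t-m-1},\dots),$$

then $\sum_{m\ge1}\nu_4(X_0-X_0^{(m)})<\infty$.

## 3. The estimator of the impulse response operators

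Given $(Y_t,X_t)$, $1\le t\le n$, let $J_h=\{t:1\le t\le n,\ 1\le t+h\le n\}$ and

$$\widehat C_h^X=\frac1n\sum_{t\in J_h}X_{t+h}\otimes X_t,\qquad \widehat C_h^{YX}=\frac1n\sum_{t\in J_h}Y_{t+h}\otimes X_t.$$

For bandwidths $q=q_n$ and $p=p_n$, set

$$\widehat{\mathcal F}_\theta^X=\frac1{2\pi}\sum_{|h|\le q}\omega_q(h)\widehat C_h^Xe^{-\mathrm ih\theta},\qquad \widehat{\mathcal F}_\theta^{YX}=\frac1{2\pi}\sum_{|h|\le p}\omega_p(h)\widehat C_h^{YX}e^{-\mathrm ih\theta}.$$

**Assumption 3.1.** The real weights $\omega_q(h)$ are even in $h$, bounded in absolute value by a constant $\omega^\star$, and tend to $1$ as $q\to\infty$ for each $h$.

The operator $\widehat{\mathcal F}^X_\theta$ is self-adjoint and has rank at most $n$. For general weights it may have negative eigenvalues, which cause no difficulty. Let $\hat\lambda_1(\theta)\ge\hat\lambda_2(\theta)\ge\dots$ be its positive eigenvalues followed by zeros, and let $\hat\varphi_m(\theta)$ be corresponding orthonormal eigenfunctions. Any measurable choice of them is allowed. For a truncation level $K$, the estimators are

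$$\widehat B_\theta=\widehat{\mathcal F}_\theta^{YX}G_\theta,\qquad G_\theta=\sum_{m=1}^K\frac{\hat\varphi_m(\theta)\otimes\hat\varphi_m(\theta)}{\hat\lambda_m(\theta)},\qquad \hat b_h=\frac1{2\pi}\int_{-\pi}^\pi\widehat B_\theta e^{\mathrm ih\theta}d\theta. \tag{3.1}$$

## 4. Consistency

The truncation rule depends on rates for the errors

$$\delta_n^X=\sup_\theta\|\widehat{\mathcal F}_\theta^X-\mathcal F_\theta^X\|_{\mathcal L},\qquad \delta_n^{YX}=\sup_\theta\|\widehat{\mathcal F}_\theta^{YX}-\mathcal F_\theta^{YX}\|_{\mathcal L}.$$

**Lemma 4.1.** *Let Assumptions 2.1, 2.3 and 3.1 hold, and let $p,q\to\infty$ with $p+q=o(n^{1/2})$. Then there are positive null sequences $(\psi_n^X)$ and $(\psi_n^{YX})$ such that*

$$\delta_n^X=o_P(\psi_n^X),\qquad \delta_n^{YX}=o_P(\psi_n^{YX}). \tag{4.1}$$

The spectral gaps are $\alpha_1=\lambda_1-\lambda_2$ and $\alpha_m=\min\{\lambda_{m-1}-\lambda_m,\lambda_m-\lambda_{m+1}\}$ for $m\ge2$. Their sample versions $\hat\alpha_m$ are formed from the $\hat\lambda_m$.

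**Assumption 4.1.** For every $m\ge1$, $\inf_\theta\alpha_m(\theta)>0$.

With the conventions $1/0=\infty$ and $\max\emptyset=0$, put

$$W_\lambda^k(\theta)=\Big(\sum_{m\le k}\hat\lambda_m^{-2}(\theta)\Big)^{1/2},\qquad W_\alpha^k(\theta)=\Big(\sum_{m\le k}\hat\alpha_m^{-2}(\theta)\Big)^{1/2},$$

and

$$\begin{aligned}
K^{(1)}&=\max\Big\{k\ge1:\ \inf_\theta\hat\lambda_k(\theta)\ge2\psi_n^X\Big\},\\
K^{(2)}&=\max\Big\{k\ge1:\ \psi_n^{YX}\int_{-\pi}^\pi W_\lambda^k(\theta)\,d\theta\le1\Big\},\\
K^{(3)}&=\max\Big\{k\ge1:\ \int_{-\pi}^\pi W_\lambda^k(\theta)^2\,d\theta\le(\psi_n^X)^{-1/2}\Big\},\\
K^{(4)}&=\max\Big\{k\ge1:\ \int_{-\pi}^\pi W_\alpha^k(\theta)^2\,d\theta\le(\psi_n^X)^{-1/2}\Big\}.
\end{aligned}$$

Each condition becomes stricter as $k$ grows and fails for $k>n$. So the $i$-th condition holds exactly for $1\le k\le K^{(i)}$.

**Theorem 4.1** (HKK). *Let Assumptions 2.1, 2.2, 2.3, 3.1 and 4.1 hold, and let $p,q\to\infty$ with $p+q=o(n^{1/2})$. Take any positive null sequences satisfying (4.1), and let $K=\min_{1\le i\le4}K^{(i)}$. Then*

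$$\sup_{h\in\mathbb Z}\|\hat b_h-b_h\|_{\mathcal S}\xrightarrow{P}0.$$

The same proof covers a simpler rule.

**Theorem 4.2.** *If $K=\min\{K^{(1)},K^{(2)}\}$ is used instead, Theorem 4.1 holds without Assumption 4.1.*

The two rules can behave quite differently. Suppose $\lambda_1(\theta)=\lambda_2(\theta)$ for all $\theta$. Then $\hat\alpha_1(\theta)\le2\delta_n^X$ by (5.1) below, so $K^{(4)}=0$ whenever $\delta_n^X\le\psi_n^X\le1$. The original rule thus returns $\hat b_h=0$ with probability tending to one, while the rule of Theorem 4.2 remains consistent.

## 5. Proofs

Section 5.1 derives the theorems from (4.1). Section 5.2 shows that sequences satisfying (4.1) exist.

### 5.1. Proofs of Theorems 4.1 and 4.2

Let $T$ be a compact self-adjoint operator on $H$. By the min–max principle (Reed and Simon, 1978, Theorem XIII.1), its $m$-th largest positive eigenvalue, taken as zero if there are fewer than $m$, equals

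$$\inf_{v_1,\dots,v_{m-1}}\ \sup\{\langle Tv,v\rangle:\ \|v\|=1,\ v\perp v_1,\dots,v_{m-1}\}.$$

This immediately gives Weyl's inequality, the only perturbation result we need:

$$|\hat\lambda_m(\theta)-\lambda_m(\theta)|\le\delta_n^X\qquad\text{for all }m,\theta. \tag{5.1}$$

It also shows that each $\lambda_m$ is continuous in $\theta$.

*Proof of Theorem 4.1.* **Step 1: the noise.** Let $Q_\theta$ be the orthogonal projection onto $\{\hat\varphi_1(\theta),\dots,\hat\varphi_K(\theta)\}^\perp$. Since $\widehat{\mathcal F}^X_\theta G_\theta=I-Q_\theta$ and $\mathcal F_\theta^{YX}=B_\theta\mathcal F^X_\theta$, we have the identity

$$\widehat B_\theta-B_\theta=(\widehat{\mathcal F}_\theta^{YX}-\mathcal F_\theta^{YX})G_\theta+B_\theta(\mathcal F_\theta^X-\widehat{\mathcal F}_\theta^X)G_\theta-B_\theta Q_\theta. \tag{5.2}$$

Note that $\|G_\theta\|_{\mathcal S}=W_\lambda^K(\theta)$. The inequalities $K\le K^{(2)}$ and $K\le K^{(1)}$ therefore give

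$$\int_{-\pi}^\pi\|G_\theta\|_{\mathcal S}\,d\theta\le\frac1{\psi_n^{YX}},\qquad \|G_\theta\|_{\mathcal L}\le\frac1{2\psi_n^X}.$$

These bounds also hold for $K=0$, when $G_\theta=0$. Taking Hilbert–Schmidt norms in (5.2) and integrating, we obtain from (2.1) and (3.1)

$$\sup_h\|\hat b_h-b_h\|_{\mathcal S}\le\frac{\delta_n^{YX}}{2\pi\psi_n^{YX}}+\frac{\beta\,\delta_n^X}{2\psi_n^X}+\frac1{2\pi}\int_{-\pi}^\pi\|B_\theta Q_\theta\|_{\mathcal S}\,d\theta. \tag{5.3}$$

The first two terms are $o_P(1)$ by (4.1).

**Step 2: the bias.** Put $\eta_n=M(K+1)^{-1/2}+2\delta_n^X>0$. If $v$ is a unit vector in the range of $Q_\theta$, then $\langle\widehat{\mathcal F}^X_\theta v,v\rangle\le\hat\lambda_{K+1}(\theta)$. So, by (5.1) and (2.2),

$$\langle\mathcal F_\theta^Xv,v\rangle\le\hat\lambda_{K+1}(\theta)+\delta_n^X\le\lambda_{K+1}(\theta)+2\delta_n^X\le\eta_n.$$

This means that $\|(\mathcal F_\theta^X+\eta_nI)^{1/2}Q_\theta\|_{\mathcal L}^2\le2\eta_n$. The factorization

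$$B_\theta Q_\theta=B_\theta(\mathcal F_\theta^X+\eta_nI)^{-1/2}\cdot(\mathcal F_\theta^X+\eta_nI)^{1/2}Q_\theta$$

now yields $\|B_\theta Q_\theta\|_{\mathcal S}\le r_\theta(\eta_n)$, where the nonrandom function $r_\theta\ge0$ is defined by

$$r_\theta(\eta)^2=2\eta\,\|B_\theta(\mathcal F_\theta^X+\eta I)^{-1/2}\|_{\mathcal S}^2=\sum_{m\ge1}\frac{2\eta}{\lambda_m(\theta)+\eta}\|B_\theta\varphi_m(\theta)\|^2,\qquad\eta>0.$$

Each summand tends to zero as $\eta\downarrow0$, because $\lambda_m(\theta)>0$. The summands are dominated by $2\|B_\theta\varphi_m(\theta)\|^2$, whose sum is at most $2\beta^2$. Dominated convergence, first in $m$ and then in $\theta$, gives

$$\int_{-\pi}^\pi r_\theta(\eta)\,d\theta\to0\qquad\text{as }\eta\downarrow0.$$

Hence the last term in (5.3) is $o_P(1)$ if $\eta_n\xrightarrow{P}0$. Since $\delta_n^X\xrightarrow{P}0$, it remains to check that $K\xrightarrow{P}\infty$.

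**Step 3: the truncation level.** Fix $k$. The function $\lambda_k$ is continuous and positive on $[-\pi,\pi]$. Together with Assumption 4.1, this gives $a>0$ such that $\lambda_m(\theta)\ge a$ and $\alpha_m(\theta)\ge a$ for all $m\le k$ and all $\theta$. On the event $\{\delta_n^X\le a/4\}$, inequality (5.1) implies, for the same $m$ and $\theta$,

$$\hat\lambda_m(\theta),\ \hat\alpha_m(\theta)\ge a/2,\qquad\text{and so}\qquad W_\lambda^k(\theta),\ W_\alpha^k(\theta)\le2\sqrt k/a.$$

These bounds do not depend on $n$, whereas $\psi_n^X,\psi_n^{YX}\to0$. For all large $n$, therefore, $k$ satisfies the four defining conditions on this event. Thus $P(K\ge k)\ge P(\delta_n^X\le a/4)\to1$. □

*Proof of Theorem 4.2.* Steps 1 and 2 use only $K\le\min\{K^{(1)},K^{(2)}\}$. In Step 3, the gaps are needed only for $K^{(4)}$ and can be left out. □

### 5.2. Proof of Lemma 4.1

We need a variance bound that is uniform in the lag.

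**Lemma 5.1.** *Under Assumptions 2.1 and 2.3, there is a constant $\kappa$ such that, for all $n$ and $h$,*

$$\nu_2(\widehat C_h^X-E\widehat C_h^X)\le\kappa n^{-1/2},\qquad \nu_2(\widehat C_h^{YX}-E\widehat C_h^{YX})\le\kappa n^{-1/2}.$$

**Proof.** Let $(u_i'')$ be a further independent copy of $(u_i)$. A superscript $[i]$ will mean that the single variable $u_i$ is replaced by $u_i''$. Set $d_j=\nu_4(X_j-X_j^{[0]})$, so that $d_j=0$ for $j<0$ and $d_0<\infty$. For $j\ge1$, the variable $X_j^{(j)}$ involves neither $u_0$ nor $u_0''$. Hence $X_j-X_j^{(j)}$ and $X_j^{[0]}-X_j^{(j)}$ have the same law, and $d_j\le2\nu_4(X_0-X_0^{(j)})$. It follows that

$$c:=2\nu_4(X_0)\sum_{j\in\mathbb Z}d_j<\infty.$$

Fix $J\subset\{1,\dots,n\}$ and, for $s\in\mathbb Z$, let $S_s=\sum_{t\in J}X_{t+s}\otimes X_t$. Replacing one factor at a time and applying the Cauchy–Schwarz inequality, we get

$$\nu_2(S_s-S_s^{[i]})\le c_i:=\nu_4(X_0)\sum_{t\in J}(d_{t+s-i}+d_{t-i}).$$

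Here $c_i\le c$ and $\sum_ic_i\le cn$. With $\mathcal G_i=\sigma(u_j:j\le i)$, the martingale differences

$$E[S_s\mid\mathcal G_i]-E[S_s\mid\mathcal G_{i-1}]=E[S_s-S_s^{[i]}\mid\mathcal G_i],\qquad i\in\mathbb Z,$$

are orthogonal. They sum in $L^2$ to $S_s-ES_s$, by backward martingale convergence and Kolmogorov's zero–one law. Consequently,

$$\nu_2(S_s-ES_s)^2\le\sum_ic_i^2\le c^2n\qquad\text{for every }s\in\mathbb Z. \tag{5.4}$$

Now take $J=J_h$. Then $n\widehat C_h^X=S_h$, which proves the first bound. By (1.1),

$$n\widehat C_h^{YX}=\sum_kb_kS_{h-k}+\sum_{t\in J_h}\varepsilon_{t+h}\otimes X_t,$$

where the series converges in $L^2$ because $\nu_2(S_s)\le n\nu_4(X_0)^2$. The terms of the last sum are centered and orthogonal, since the errors are centered, independent, and independent of the input. With (5.4), this gives

$$\nu_2(\widehat C_h^{YX}-E\widehat C_h^{YX})\le\big(\beta c+\nu_2(\varepsilon_0)\nu_2(X_0)\big)n^{-1/2}.\qquad\square$$

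*Proof of Lemma 4.1.* Let $n>q$. For $|h|\le q$ we have $E\widehat C_h^X=(1-|h|/n)C_h^X$. Put $w_{n,h}=\omega_q(h)(1-|h|/n)$ for these $h$, and $w_{n,h}=0$ otherwise. The triangle inequality and Lemma 5.1 give

$$2\pi E\delta_n^X\le\omega^\star\kappa\,\frac{2q+1}{\sqrt n}+\sum_{h\in\mathbb Z}|1-w_{n,h}|\,\|C_h^X\|_{\mathcal S}.$$

The first term tends to zero since $q=o(n^{1/2})$. The second does so by dominated convergence, since $|w_{n,h}|\le\omega^\star$ and $w_{n,h}\to1$ for each $h$. Thus $E\delta_n^X\to0$, and by Markov's inequality $\psi_n^X=(E\delta_n^X)^{1/2}+1/n$ satisfies (4.1). As $\sum_h\|C_h^{YX}\|_{\mathcal S}<\infty$, the same lines with $p$ and $C_h^{YX}$ in place of $q$ and $C_h^X$ produce $\psi_n^{YX}$. □
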